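\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\eps{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Poi}{Poi}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{Performance Analysis of Recovery with Prior Information:\\
Fixed Weights Match Weights Tuned in Hindsight\\ for Every Sensing Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Programs that recover a joint-sparse signal with the help of prior information minimize a weighted sum of $p$ penalties.
We ask how many measurements can be saved by adapting the weights to the data.
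Suppose that weights chosen in hindsight, with the sensing matrix and the signal both known, succeed from $m$ measurements with exponentially small failure probability.
We prove that one deterministic weight vector then succeeds with high probability from $(1+o(1))m$ measurements, provided that $p\log p=o(m)$, and that this condition cannot be weakened.
In the worst case, the number of extra measurements is $\sqrt{mp\log p}$ up to a logarithmic factor.
The penalties and the distribution of the i.i.d.\ measurements are arbitrary.
In particular, multiple measurement vectors may share one sensing matrix.
The proof rests on a Helly-type theorem for random convex sets that grow with a sample.
\end{abstract}

\section{Introduction}\label{sec:intro}
\subsection{Background and Problem Definition}
In compressive sensing with multiple measurement vectors (MMVs), a matrix $X_0\in\R^{n\times l}$ with few nonzero rows is observed through $Y=AX_0$, where $A\in\R^{m\times n}$.
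Following Mota {\em et al.} \cite{MDR14}, Hu {\em et al.} \cite{Hu15} bring in a prior estimate $W$ of $X_0$ through
\[
(\mbox{ML1P})\qquad \min_X\ \|X\|_{2,1}+\lambda\|X-W\|_{2,1}\quad\mbox{s.t. } Y=AX,
\]
and ask which prior information should be selected to improve recovery.
In their application to video, several key frames may be available, and their quality varies from one region to another.
Selecting prior information then means choosing one weight for each prior and each group of rows.

We therefore study the general program
\[
(\mbox{MP}_\lambda)\qquad \min_X\ \sum_{j=1}^p\lambda_jf_j(X)\quad\mbox{s.t. } \mathcal A_i(X)=\mathcal A_i(X_0),\ 1\le i\le m .
\]
Here $p\ge2$, the penalties $f_j:\R^{n\times l}\to\R$ are continuous, and $\lambda$ lies in the simplex $\Delta=\{\lambda\in\R^p_+:\sum_j\lambda_j=1\}$.
The measurements $\mathcal A_i$ are i.i.d.\ linear maps into a fixed Euclidean space, with an arbitrary law.
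For MMVs, $\mathcal A_i(X)=a^iX$, where $a^i$ is the $i^{\rm th}$ row of $A$.
Problem (ML1P), with the weight $\infty$ allowed, is a case with $p=2$.
The program \emph{succeeds} if $X_0$ is its only minimizer.
We compare
\[
q_\lambda(m)=\P\big((\mbox{MP}_\lambda)\mbox{ fails}\big)
\quad\mbox{and}\quad
q_*(m)=\P\big((\mbox{MP}_\lambda)\mbox{ fails for every }\lambda\in\Delta\big).
\]
The second quantity is the failure probability of tuning in hindsight.
It is a lower bound for every rule that computes the weights from the data, such as cross-validation or iterative reweighting \cite{CWB08,Luong16}.
Phase transition analyses, in contrast, usually fix the weights in advance.
The problem is to decide how much they miss by doing so.

The closest earlier work concerns unstructured Gaussian measurements, where the statistical dimension \cite{ALMT14} locates the transition.
In that model, Flinth \cite{Flinth} finds optimal weights for weighted $\ell_1$ minimization, and Zhang {\em et al.} \cite{ZLL18} treat several prior constraints.
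Foygel and Mackey \cite{FM14} and Sun {\em et al.} \cite{SCL22} compare penalized and constrained programs for corrupted sensing.
Oymak {\em et al.} \cite{OJFEH} and Kliesch {\em et al.} \cite{KSJ19} show that a suitably scaled maximum of norms is at least as good as every weighted sum.

The statistical dimension does not settle the question for MMVs, even if $A$ is Gaussian.
The kinematic formula used in \cite{Hu15} needs a uniformly random null space, and $\{Z:AZ=0\}$ is not uniformly random when $l>1$.
For example, let $X_0=x_0u^T$ and $W=wu^T$ with $\|u\|_2=1$.
The map $X\mapsto Xuu^T$ preserves feasibility, and it strictly lowers the objective of (ML1P) unless it fixes $X$.
So the success probability does not depend on $l$ at all.
Comparison theorems for matrix variables have appeared recently \cite{MCGMT}, again for Gaussian matrices.
We know of no earlier comparison of $q_\lambda$ with $q_*$ for general ensembles.
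Our approach does not locate either transition.
It compares the two probabilities directly.

\subsection{Contributions of This Paper}
\begin{enumerate}
\item[$\bullet$]
If $q_*(m)\le e^{-cm}$ and $p\log p=o(m)$, then a fixed $\lambda$ satisfies $q_\lambda(m')\to0$ for some $m'=(1+o(1))m$.
For bounded $p$, and so for (ML1P), it is enough that $q_*(m)\to0$.
See Theorem~\ref{thm:main} and Corollary~\ref{cor:phase}, which also give finite-sample bounds.
\item[$\bullet$]
The condition $p\log p=o(m)$ is optimal.
For large $p$, there are MMV problems with convex penalties on which every fixed $\lambda$ needs $\frac12\sqrt{mp\log p}$ extra measurements (Corollary~\ref{cor:lower}).
\item[$\bullet$]
The upper bound comes from a general fact (Theorem~\ref{thm:helly}).
If a convex set in $\R^{p-1}$ grows with a random sample and is rarely empty, then it usually contains one fixed point.
The loss in the exponent of the probability is linear in $p$, up to a logarithmic factor.
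The elementary argument (Lemma~\ref{lem:harris}) loses a factor $2^{p-1}$.
\end{enumerate}
These are existence results.
The fixed weight may depend on $X_0$, on the penalties, and on the law and number of the measurements, but not on the measurements drawn.
Schemes with one weight for each entry of the signal have too many weights to be covered.

Three ideas are borrowed.
The partition in Section~\ref{sec:geometry} is the one from Gromov's waist theorem \cite{Gromov03,Memarian,Klartag}.
Lemma~\ref{lem:harris} is a form of the square-root trick of percolation theory \cite{CoxDurrett}.
The example in Section~\ref{sec:verification} adapts the stretched grid of Bukh {\em et al.} \cite{BMN11}.
When the growing set is the convex hull of the sample, Theorem~\ref{thm:helly} is a high-probability relative of B\'ar\'any's point selection theorem \cite{Barany}.

\subsection{Notations}
Throughout, $d=p-1$, and we identify the affine hull of $\Delta$ with $\R^d$.
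We write $[N]=\{1,\dots,N\}$ and $x_+=\max(x,0)$.
The symbol $|\cdot|$ is the Euclidean norm of a vector or the size of a set.
The norm $\|X\|_{2,1}$ is the sum of the Euclidean norms of the rows of $X$.
Vectors are ordered coordinatewise, and $x\wedge y$ is the coordinatewise minimum.
The vector $G$ is standard normal with law $\gamma$.
We write $\gamma_V$ for $\gamma$ conditioned on $V$, and $\E_V$ for its expectation.
A \emph{$\rho$-random subset} contains each element independently with probability $\rho$.
For $M\sim\Poi(t)$, put $\bar q_\lambda(t)=\E\,q_\lambda(M)$ and $\bar q_*(t)=\E\,q_*(M)$.
We use the fact that an integer mean of a Poisson variable is also a median.

\section{Convex Geometry}\label{sec:geometry}
Only two properties of the recovery problem are used: the successful weights form a convex set, and this set grows as measurements are added.

\begin{defn}(Monotone convex family)\\
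A monotone convex family assigns a convex, possibly empty, set $\Gamma(x)\subset\R^d$ to each element $x$ of a partially ordered set, so that $x\le y$ implies $\Gamma(x)\subset\Gamma(y)$.
A family indexed by $\R^N$ is \emph{closed} if its graph $\{(x,\lambda):\lambda\in\Gamma(x)\}$ is a closed subset of $\R^N\times\Theta$, for some nonempty compact convex set $\Theta$.
\end{defn}

\begin{lem}\label{lem:opt}
\emph{(Optimality condition)}\\
The sets of weights for which $(\mathrm{MP}_\lambda)$ succeeds form a monotone convex family, indexed by finite sets of measurements.
\end{lem}
\begin{proof}
Success means that $\sum_j\lambda_j(f_j(X)-f_j(X_0))>0$ for every feasible $X\ne X_0$.
Each condition is linear in $\lambda$, and a new measurement can only remove conditions.
\end{proof}

A family indexed by the subsets of $[N]$ may be assumed to consist of polytopes.
Indeed, choose a point $\xi(T)$ in each nonempty $\Gamma(T)$, and replace $\Gamma(S)$ by $\conv\{\xi(T):T\subset S\}$.
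This shrinks the sets and does not change which of them are empty.

We use three classical facts.
By Helly's theorem, compact convex sets in $\R^d$ have a common point if every $p$ of them do; for finite families, compactness is not needed.
By Carath\'eodory's theorem and a union bound, every random convex set $\Gamma\subset\R^d$ satisfies
\begin{equation}\label{eq:cara}
\lambda\in\conv\{\mu:\P(\mu\notin\Gamma)\le\alpha\}\quad\Longrightarrow\quad\P(\lambda\notin\Gamma)\le p\alpha .
\end{equation}
By the Brascamp--Lieb inequality \cite{BL76}, if $V$ is a convex body, then $\gamma_V$ and all its exponential tilts have covariance at most $I$.
The log-Laplace transform of $\gamma_V$ therefore has Hessian at most $I$.
So, if $a$ is the mean of $\gamma_V$, then
\begin{equation}\label{eq:subg}
\gamma_V\{x:\langle u,a-x\rangle_+^2>y|u|^2\}\le e^{-y/2}\qquad(u\in\R^N,\ y\ge0).
\end{equation}

The last tool cuts a cube into nearly $d$-dimensional cells while equalizing $d$ continuous functionals.
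Let $\tau(V)^2$ be the sum of all but the $d$ largest eigenvalues of the covariance matrix of $\gamma_V$.
We include a proof of the form that we need.

\begin{thm}\label{thm:partition}
\emph{(Equipartition into flat cells, after Gromov \cite{Gromov03} and Memarian \cite{Memarian})}\\
Let $N\ge p$ and let $Q\subset\R^N$ be a cube.
Let $\mathcal V$ be the set of closed convex subsets of $Q$ of positive measure, with the metric $\gamma(V\triangle V')$.
Let $\Xi:\mathcal V\to\R^d$ be bounded and continuous, and let $\delta>0$.
Then $Q$ can be partitioned, up to null sets, into finitely many cells $V\in\mathcal V$ that have the same measure $\gamma(V)$ and the same value $\Xi(V)$, and over which the average of $\tau(V)$ is at most $\delta$.
\end{thm}
\begin{proof}
Take a complete binary tree whose nodes are words in $\{+,-\}$.
Label its internal levels by the $p$-element subsets $I\subset[N]$, using each subset $k$ times.
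Give each internal node $w$ a parameter $\theta_w=(u_w,c_w)$ in the unit sphere $\mathbb S^p\subset\R^p\times\R$.
Put $V_\emptyset=Q$ and
\[
V_{w\pm}=V_w\cap\{x:\pm(\langle u_w,x_I\rangle-c_w)\ge0\},
\]
where $I$ labels the level of $w$.
Let $F(V)=\gamma(V)(1,\Xi(V))\in\R^p$, with $F=0$ on null cells.
Let $\Phi_w(\theta)$ be the sum of $F$ over the leaves below $w+$, minus the sum over the leaves below $w-$.
If there are $b$ internal nodes, this defines a continuous map $\Phi:(\mathbb S^p)^b\to(\R^p)^b$.

The automorphism group of the tree has order $2^b$.
It acts on both spaces by $(g\theta)_{g(w)}=\pm\theta_w$, with the minus sign exactly when $g(w+)=g(w)-$.
Since $V_{g(w)}(g\theta)=V_w(\theta)$, the map $\Phi$ is equivariant.
The action on $(\mathbb S^p)^b$ is free, because a highest node at which $g$ swaps the children is fixed by $g$ and has its parameter negated.
Equivariant maps are thus sections of a vector bundle of rank $pb$ over a closed manifold of dimension $pb$.
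The equivariant map $\theta\mapsto(u_w)_w$ has $2^b$ zeros, all transversal, and they form one orbit.
Hence the top Stiefel--Whitney class of the bundle is nonzero, and $\Phi$ has a zero.
At such a zero, induction from the leaves shows that $F$ takes the same value on all leaves.
So they have the same positive measure and the same value of $\Xi$.

To prove flatness, let $\pi_I$ be the projection onto the coordinates in $I$.
The average of $\vol_p(\pi_IV_w)$ over a level never increases as we go down the tree, and it is halved by each level labelled $I$.
Its average over the leaves is therefore at most $2^{-k}\vol_p(\pi_IQ)$.
Let $\Sigma$ be the covariance matrix of $\gamma_V$ and $\Sigma_I$ its principal submatrix.
The simplex spanned by the projections of $p+1$ independent points from $\gamma_V$ lies in $\pi_IV$, and its expected squared volume is $\frac{p+1}{p!}\det\Sigma_I$.
So the $p^{\rm th}$ largest eigenvalue $e_p$ of $\Sigma$ satisfies
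\[
e_p^{\,p}\le\sum_I\det\Sigma_I\le p!\sum_I\vol_p(\pi_IV)^2 .
\]
As $\tau(V)^2\le Ne_p\le N$, the average of $\tau$ over the leaves tends to $0$ when $k\to\infty$.
\end{proof}

\section{Estimation of the Failure Probability of Fixed Weights}\label{sec:estimation}
We begin with the elementary bound, which is enough when $p$ is bounded.

\begin{lem}\label{lem:harris}
\emph{(Few weights)}\\
Let $\Gamma$ be a monotone convex family on the subsets of $[N]$, let $S$ be $\rho$-random, and suppose that $\P(\Gamma(S)=\emptyset)\le\eps<1$.
Then some $\lambda$ satisfies $\P(\lambda\notin\Gamma(S))\le4\eps^{2^{-d}}$.
If $d=1$, some $\lambda$ satisfies $\P(\lambda\in\Gamma(S))\ge(1-\sqrt\eps)^2$.
\end{lem}
\begin{proof}
Assume that the sets are polytopes.
Let $a$ be the largest number with $\P(\Gamma(S)\subset\{\lambda_1<a\})\le\sqrt\eps$.
Then $\P(\Gamma(S)\subset\{\lambda_1\le a\})>\sqrt\eps$.
This event and the event $\Gamma(S)\subset\{\lambda_1>a\}$ are decreasing, and together they force $\Gamma(S)=\emptyset$.
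By Harris's inequality \cite{Harris}, two decreasing events are positively correlated, as are two increasing events.
So the second event has probability at most $\sqrt\eps$.
Hence $\Gamma(S)$ meets both $\{\lambda_1\ge a\}$ and $\{\lambda_1\le a\}$ with probability at least $(1-\sqrt\eps)^2\ge1-2\sqrt\eps$, and it then meets $\{\lambda_1=a\}$.
The slices by this hyperplane form a monotone convex family in dimension $d-1$.
Repeat the argument $d$ times.
\end{proof}

To avoid $d$ successive square roots, we choose all the coordinates of $\lambda$ at once.
On a flat cell, the coordinatewise minimum of any $p$ typical points is close to the mean, so Helly's theorem gives a weight for that cell.
Theorem~\ref{thm:partition} then makes the weights of all cells equal.

\begin{lem}\label{lem:one}
\emph{(One Gaussian scale)}\\
Let $\Gamma$ be a closed monotone convex family on $\R^N$.
Put $B=\{x:\Gamma(x)=\emptyset\}$ and $D(x)=\dist(x,B)$.
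Then
\[
\inf_\lambda\P(\lambda\notin\Gamma(G))\le6p^2\,\E\,e^{-D(G)^2/(2p)} .
\]
\end{lem}
\begin{proof}
If $B$ is empty, then the compact sets $\Gamma(x)$ have the finite intersection property, because $\Gamma(x\wedge y)\subset\Gamma(x)\cap\Gamma(y)$, and the left side is $0$.
So assume $B\ne\emptyset$.
By adding unused coordinates, assume also $N\ge p$.
Fix a cube $Q$, and for $V\in\mathcal V$ put
\[
\varphi_V(\lambda)=\gamma_V\{x:\lambda\notin\Gamma(x)\},\qquad\beta(V)=\inf_{\lambda\in\Theta}\varphi_V(\lambda).
\]

We first show that
\begin{equation}\label{eq:cell}
\beta(V)\le6p\,\E_V\,e^{-D^2/(2p)}+2\sqrt N\,\tau(V).
\end{equation}
We may assume $\tau(V)\le1$.
Let $a$ and $\Sigma$ be the mean and covariance of $\gamma_V$.
Let $P$ be the orthogonal projection onto the span of $d$ leading eigenvectors of $\Sigma$.
Put $K=D(a)^2/p-1$, and suppose for now that $K>0$.
Define
\[
T(v)=\sum_{i=1}^N\big((v_i)_+^2-KP_{ii}\big)_+ .
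\]
Let $x^1,\dots,x^p$ satisfy $T(a-x^j)\le1$, and put $y=a\wedge x^1\wedge\dots\wedge x^p$.
Then
\[
|a-y|^2=\sum_i\max_j\,(a_i-x^j_i)_+^2\le Kd+\sum_jT(a-x^j)\le Kd+p<D(a)^2 .
\]
So $y\notin B$, and $\emptyset\ne\Gamma(y)\subset\bigcap_j\Gamma(x^j)$.
By Helly's theorem, one point lies in $\Gamma(x)$ for every $x$ with $T(a-x)\le1$.
Markov's inequality gives $\beta(V)\le\E_VT(a-x)$.

The $i^{\rm th}$ column of $P$ has squared norm $P_{ii}$.
Integrating \eqref{eq:subg} over $y\ge K$ therefore gives
\[
\E_VT(P(a-x))\le\sum_i2P_{ii}e^{-K/2}=2de^{-K/2}.
\]
Also $|T(v)-T(Pv)|\le2|v|\,|v-Pv|$.
By the Cauchy--Schwarz inequality,
\[
\beta(V)\le2d\sqrt e\;e^{-D(a)^2/(2p)}+2\sqrt N\,\tau(V).
\]
This bound is trivially true when $K\le0$.
For each $z\in B$ we have $\E_VD^2\le\E_V|x-z|^2=|a-z|^2+\operatorname{tr}\Sigma$, and $\operatorname{tr}\Sigma\le d+\tau(V)^2\le p$.
Hence $D(a)^2\ge\E_VD^2-p$.
Jensen's inequality and $2e<6$ now give \eqref{eq:cell}.

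Next we choose a weight for each cell continuously.
Fix $\delta>0$.
The map $V\mapsto\gamma_V$ is continuous in total variation.
So the sets $\{V:\varphi_V(\lambda)<\beta(V)+\delta\}$, for $\lambda\in\Theta$, form an open cover of the metric space $\mathcal V$.
Take a subordinate locally finite partition of unity $(\chi_\lambda)$ and put $\Xi(V)=\sum_\lambda\chi_\lambda(V)\lambda$.
Then $\Xi$ is bounded and continuous, and \eqref{eq:cara} gives $\varphi_V(\Xi(V))\le p(\beta(V)+\delta)$.

Apply Theorem~\ref{thm:partition}, and let $\lambda$ be the common value of $\Xi$.
Averaging over the cells and using \eqref{eq:cell}, we get
\[
\varphi_Q(\lambda)\le6p^2\,\E_Q\,e^{-D^2/(2p)}+p(2\sqrt N+1)\delta .
\]
Let $\delta\to0$, and then let $Q$ increase to $\R^N$.
\end{proof}

A set of small measure can be close to most points, so Lemma~\ref{lem:one} does not by itself involve $\P(G\in B)$.
We apply it to a sequence of Gaussian increments of decreasing size.
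Each increment absorbs the displacement left by the previous one.

\begin{lem}\label{lem:many}
\emph{(Many scales)}\\
Let $\Gamma$ be a monotone convex family on the subsets of $[N]$, and let $S$ be $\rho$-random with $0<\rho\le\frac12$.
Suppose that $\P(\lambda\notin\Gamma(S))>\eta$ for every $\lambda$, where $0<\eta\le\frac12$.
Then, for every integer $J\ge1$,
\[
\P(\Gamma(S)=\emptyset)\ge\exp\Big(-48Jp\log\frac{pJ}{\eta}-12\cdot2^{-J}\rho N\sqrt{\log(1/\rho)}\Big).
\]
\end{lem}
\begin{proof}
Assume that the sets are polytopes.
Let $b\ge0$ be the upper $\rho$-quantile of the standard normal law, and put $S(y)=\{i:y_i\ge b\}$.
Let $\sigma_j=c2^{-j}$ for $1\le j\le J$, where $c\le2$ is chosen so that $\sum_j\sigma_j^2=1$.
Put $Y_j=\sum_{i\le j}\sigma_iG_i$ with independent standard normal vectors $G_i$.
Then $S(Y_J)$ has the law of $S$.
Set
\[
\alpha=\frac{\eta}{pJ},\qquad\beta=\frac{\alpha}{12p^2},\qquad R^2=2p\log\frac1\beta\le8p\log\frac{pJ}\eta .
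\]
Define $\Gamma_J(y)=\Gamma(S(y))$ and, going backward,
\[
\Gamma_{j-1}(y)=\conv\big\{\lambda:\P(\lambda\notin\Gamma_j(y+\sigma_jG))\le\alpha\big\}.
\]
These are closed monotone convex families.
This is clear for $\Gamma_J$.
If it holds for $\Gamma_j$, then the probability in the definition is decreasing in $y$, and it is lower semicontinuous in $(y,\lambda)$ by Fatou's lemma.
Taking convex hulls inside a compact set keeps the graph closed, by Carath\'eodory's theorem.

If some $\lambda$ belonged to $\Gamma_0(0)$, then \eqref{eq:cara} and a union bound over the $J$ steps would give $\P(\lambda\notin\Gamma_J(Y_J))\le Jp\alpha=\eta$.
So $\Gamma_0(0)$ is empty.
Put
\[
B_j=\{y:\Gamma_j(y)=\emptyset\},\qquad U_j=\{y:\dist(y,B_j)<\sigma_jR\}.
\]
For $y'\in B_{j-1}$, apply Lemma~\ref{lem:one} to the family $x\mapsto\Gamma_j(y'+\sigma_jx)$.
It gives $\alpha\le6p^2\big(\P(y'+\sigma_jG\in U_j)+\beta\big)$, that is,
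\[
\P(y'+\sigma_jG\in U_j)\ge\beta .
\]
In particular, $\P(Y_1\in U_1)\ge\beta$.
For $j\ge2$, any $y\in U_{j-1}$ equals $y'+\sigma_jv$ with $y'\in B_{j-1}$ and $|v|<2R$.
By the Cauchy--Schwarz inequality, $\P(G+v\in E)\ge e^{-|v|^2}\P(G\in E)^2$ for every Borel set $E$.
Hence $\P(y+\sigma_jG\in U_j)\ge\beta^2e^{-4R^2}\ge e^{-5R^2}$.
The Markov property now gives
\begin{equation}\label{eq:chain}
\P(Y_J\in U_J)\ge e^{-5JR^2}.
\end{equation}

It remains to compare $U_J$ with $B_J$.
Let $y\in U_J$, choose $y'\in B_J$ with $|y-y'|<\sigma_JR$, and put $T=S(y)\cap S(y')$.
Then $\Gamma(T)=\emptyset$, and $(y_i-b)_+\le|y_i-y'_i|$ for $i\notin T$.
Therefore
\[
\mathbf 1_{U_J}(y)\le e^{R^2}\sum_{T:\,\Gamma(T)=\emptyset}\ \prod_{i\in T}\mathbf 1_{\{y_i\ge b\}}\prod_{i\notin T}e^{-(y_i-b)_+^2/\sigma_J^2}.
\]
Let $\phi$ be the standard normal density.
At $y=Y_J$, each factor in the last product has mean at most
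$1-\rho+\sigma_J\phi(b)\le(1-\rho)e^{2\sigma_J\phi(b)}$.
The usual normal tail bounds give $\phi(b)\le(1+b)\rho\le3\rho\sqrt{\log(1/\rho)}$.
Since $\sigma_J\le2\cdot2^{-J}$, we obtain
\[
\P(Y_J\in U_J)\le\P(\Gamma(S)=\emptyset)\,\exp\big(R^2+12\cdot2^{-J}\rho N\sqrt{\log(1/\rho)}\big).
\]
Combining this with \eqref{eq:chain} proves the lemma.
\end{proof}

A continuous ensemble corresponds to $\rho\to0$ with $\rho N$ fixed, so the factor $\sqrt{\log(1/\rho)}$ has to be removed.
We do this by generating the sample through successive thinnings.

\begin{thm}\label{thm:helly}
\emph{(Helly-type theorem for growing random convex sets)}\\
Let $\Gamma$ be a monotone convex family in $\R^{p-1}$ on the subsets of $[N]$.
Let $S$ be $\rho$-random with $0<\rho\le\frac12$, and put $t=\rho N$.
If $\P(\Gamma(S)=\emptyset)\le e^{-L}$ with $L>0$, then some $\lambda$ satisfies
\[
\P(\lambda\notin\Gamma(S))\le2p\kappa\exp\Big(-\frac{L}{1200\,p\kappa}\Big),
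\qquad\mbox{where }\kappa=\kappa(t,L)=\log\big(32(1+t/L)\big).
\]
\end{thm}
\begin{proof}
It suffices to show that, if $0<\eta\le\frac12$ and
\begin{equation}\label{eq:hyp}
L\ge1200\,p\kappa\log(p\kappa/\eta),
\end{equation}
then some $\lambda$ has $\P(\lambda\notin\Gamma(S))\le\eta$.
We prove this for all $\Gamma,L,\eta$ by induction on $\lceil\log_2(1/\rho)\rceil$.
We may assume $\Gamma(\emptyset)=\emptyset$.
Put
\[
u=1+\frac tL,\qquad\theta=\frac1{128u},\qquad J=\lceil\log_2(144u^2)\rceil\le3\kappa,\qquad\eta_0=\frac\eta{2p}.
\]
Since $\kappa/\eta\ge6$ and $\log(2/\theta)\le9u^2$, we have
\begin{equation}\label{eq:params}
48Jp\log\frac{pJ}{\eta_0}\le288\,p\kappa\log\frac{p\kappa}\eta\le\frac L4,
\qquad12\cdot2^{-J}\sqrt{\log(2/\theta)}\le\frac1{4u}.
\end{equation}
Note also that $t/u\le L$.

Suppose first that $\rho>\theta/2$.
If every $\lambda$ had $\P(\lambda\notin\Gamma(S))>\eta_0$, then Lemma~\ref{lem:many} and \eqref{eq:params} would give $\P(\Gamma(S)=\emptyset)\ge e^{-L/2}$, which is false.
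This case includes the start of the induction.

Now suppose that $\rho'=\rho/\theta\le\frac12$.
Let $S'$ be $\rho'$-random, and generate $S$ as a $\theta$-random subset of $S'$.
Define
\[
\Gamma'(S')=\conv\{\lambda:\P(\lambda\notin\Gamma(S)\mid S')\le\eta_0\},
\qquad h(S')=\P(\Gamma(S)=\emptyset\mid S')>0 .
\]
Then $\Gamma'$ is a monotone convex family.
Put $Z=\log h(S')+\theta|S'|/(4u)$.
If $\Gamma'(S')=\emptyset$, then Lemma~\ref{lem:many} on the ground set $S'$, together with \eqref{eq:params}, gives $Z\ge-L/4$.
On the other hand, Jensen's inequality gives $\E Z\le-L+t/(4u)\le-3L/4$.

Adding one element to $S'$ multiplies $h$ by a factor in $[1-\theta,1]$, and so changes $Z$ by at most $2\theta$.
The Doob martingale that reveals $S'$ one element at a time thus has increments bounded by $c=2\theta$.
Its total conditional variance is at most $v=N\rho'c^2=4\theta t$.
Freedman's inequality \cite{Freedman} states that $\P(Z-\E Z\ge x)\le\exp(-x^2/(2v+2cx/3))$.
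With $x=L/2$, this gives
\[
\P(\Gamma'(S')=\emptyset)\le\exp\Big(-\frac{L^2}{32\theta(t+L)}\Big)=e^{-4L}.
\]

Put $t'=t/\theta$ and $L'=4L$.
Then $1+t'/L'=1+32u(u-1)\le32u^2$, so $\kappa(t',L')\le2\kappa$.
As $\log(4p\kappa/\eta)\le2\log(p\kappa/\eta)$, condition \eqref{eq:hyp} holds for $(t',L',\eta/2)$.
Since $\rho'\ge128\rho$, the induction hypothesis gives $\lambda$ with $\P(\lambda\notin\Gamma'(S'))\le\eta/2$.
By \eqref{eq:cara}, $\P(\lambda\notin\Gamma(S))\le\eta/2+p\eta_0=\eta$.
\end{proof}

The bound depends on $N$ and $\rho$ only through $t$, so it passes to arbitrary ensembles.

\begin{thm}\label{thm:main}
\emph{(Fixed weights versus weights tuned in hindsight)}\\
Fix any signal, any $p$ continuous penalties, and any law of the measurements.
Let $L>0$, and put
\[
\psi(t,L)=\min\Big\{2p\kappa\,e^{-L/(1200p\kappa)},\ 4e^{-L/2^{p-1}}\Big\},\qquad\kappa=\kappa(t,L).
\]
\begin{enumerate}
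\item[(a)] If $\bar q_*(t)\le e^{-L}$, then some $\lambda\in\Delta$ has $\bar q_\lambda(t)\le\psi(t,L)$.
If $p=2$, some $\lambda\in\Delta$ has $1-\bar q_\lambda(t)\ge(1-e^{-L/2})^2$.
\item[(b)] If $m'>m$ and $q_*(m)+e^{-(m'-m)^2/(2m')}\le e^{-L}$, then some $\lambda\in\Delta$ has $q_\lambda(m')\le2\psi(m',L)$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) The set of $(\lambda,\mathcal A_1,\dots,\mathcal A_k)$ for which the program fails is a projection of a $\sigma$-compact set, and so it is Borel.
By the Jankov--von Neumann theorem \cite[Theorem 18.1]{Kechris}, there is a universally measurable choice $\xi(\mathcal A_1,\dots,\mathcal A_k)$ of a successful weight, defined whenever one exists.
For a finite index set $S$, let $\Gamma(S)$ be the convex hull of the values of $\xi$ on all tuples of measurements with distinct indices in $S$.
By Lemma~\ref{lem:opt}, this polytope consists of successful weights.
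It grows with $S$, and it is empty exactly when every weight fails.

Let $M\sim\Poi(t)$, and let $S$ be a $(t/N)$-random subset of $[N]$, both independent of the measurements.
For any measurable event $E$ concerning a polytope,
\begin{equation}\label{eq:lln}
\P\big(\Gamma(S)\in E\mid\mathcal A_1,\dots,\mathcal A_N\big)\longrightarrow\P\big(\Gamma([M])\in E\big)
\quad\mbox{in probability as }N\to\infty .
\end{equation}
Indeed, the mean converges by the Poisson approximation.
The variance is at most $t^2/N$, which bounds the probability that two independent copies of $S$ intersect.

Fix a small $\delta>0$ and a finite $\delta$-net of $\Delta$.
Apply \eqref{eq:lln} to the event $\Gamma=\emptyset$ and to the events $\dist(\mu,\Gamma)>\delta$, for $\mu$ in the net.
For large $N$, some realization of $\mathcal A_1,\dots,\mathcal A_N$ makes all these conditional probabilities accurate to within $\delta$.
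Apply Theorem~\ref{thm:helly} and Lemma~\ref{lem:harris} to that realization, and round the better point to a point $\mu_\delta$ of the net.
Then
\[
\P\big(\dist(\mu_\delta,\Gamma([M]))>\delta\big)\le\psi\big(t,-\log(e^{-L}+\delta)\big)+\delta .
\]
Let $\delta\to0$ along a sequence with $\mu_\delta\to\lambda$.
If $\lambda$ is outside the closed set $\Gamma([M])$, then eventually $\dist(\mu_\delta,\Gamma([M]))>\delta$.
By Fatou's lemma, $\bar q_\lambda(t)\le\P(\lambda\notin\Gamma([M]))\le\psi(t,L)$.
The bound for $p=2$ follows in the same way.

(b) Take $t=m'$.
Both $q_*$ and $q_\lambda$ are nonincreasing.
So $\bar q_*(m')\le q_*(m)+\P(M<m)\le e^{-L}$ by the Chernoff bound, and $q_\lambda(m')\le2\bar q_\lambda(m')$ because $\P(M\le m')\ge\frac12$.
\end{proof}

\begin{cor}\label{cor:phase}
\emph{(Phase transitions)}
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ with the following property.
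For $0<\eta\le\frac12$, put
\[
s=p\log(p/\eta),\qquad v=\log(e+m/s),\qquad L=Csv\log(ev).
\]
If $q_*(m)\le e^{-2L}$, then some $\lambda$ has $q_\lambda(m')\le\eta$ for all $m'\ge m+2\sqrt{mL}+4L$.
\item[(b)] Consider any sequence of problems with $m\to\infty$, $p\log p=o(m)$, and $q_*(m)\le e^{-cm}$ for a constant $c>0$.
Then there are deterministic weights with $q_\lambda(m')\to0$ for some $m'=(1+o(1))m$.
\item[(c)] If $p$ is bounded, $q_*(m)\to0$, and $(m'-m)/\sqrt m\to\infty$, then there are deterministic weights with $q_\lambda(m')\to0$.
\end{enumerate}
\end{cor}
\begin{proof}
(a) Take $C\ge1$, so that $L\ge s\ge p$, and let $m'$ be the smallest integer allowed.
Then $(m'-m)^2\ge4Lm'$, so Theorem~\ref{thm:main}(b) applies.
Also $m'\le2m+6L$, which gives $\kappa(m',L)\le6v$.
Thus $q_\lambda(m')\le24pv\,e^{-L/(7200pv)}$, and this is at most $\eta$ if $C$ is large enough.

(b) Let $\eta\to0$ so slowly that $s=o(m)$.
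Then $L=o(m)$, and (a) applies.

(c) Use the second term in $\psi$.
\end{proof}

For convex penalties, the comparison also covers nonlinear ways of combining them.

\begin{cor}\label{cor:pareto}
\emph{(Arbitrary combinations of convex penalties)}\\
Let the $f_j$ be convex.
Theorem~\ref{thm:main} and Corollary~\ref{cor:phase} remain true if $q_\lambda$ denotes the probability that $X_0$ is not a minimizer of $(\mathrm{MP}_\lambda)$, and $q_*$ denotes the probability that some feasible $X$ has $f_j(X)<f_j(X_0)$ for all $j$.
\end{cor}
\begin{proof}
The weights for which $X_0$ is a minimizer also form a monotone convex family, with the same measurability.
Suppose that no feasible $X$ lowers all the penalties.
Then the convex set
\[
\{(f_j(X)-f_j(X_0))_j:X\mbox{ feasible}\}+\R^p_+
\]
misses the open negative orthant.
The normal of a separating hyperplane, scaled to lie in $\Delta$, is a weight for which $X_0$ is a minimizer.
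The proofs above now apply unchanged.
\end{proof}

If a feasible point lowers all the penalties, then $X_0$ minimizes neither a weighted maximum of them, as in \cite{OJFEH,KSJ19}, nor any strictly increasing function of them.
So, apart from uniqueness of the minimizer, none of these programs has a lower threshold than the best fixed weighted sum when $p\log p=o(m)$.

\section{Verification of Sharpness}\label{sec:verification}
We now check the bounds against explicit MMV problems.
Their penalties are convex, but they are designed for this purpose and are not $\ell_{2,1}$-norms.

\subsection{Parameter Setting}
We first show that MMV problems have essentially no structure beyond that of Lemma~\ref{lem:opt}.

\begin{lem}\label{lem:realize}
\emph{(Realization by MMVs)}\\
Let $\Gamma$ be a monotone convex family on the subsets of $[N]$ of the form
\[
\Gamma(T)=\{\lambda\in\Delta:\langle h,\lambda\rangle>0\mbox{ for all }h\in H_T\},
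\]
with finite nonempty sets $H_T\subset\R^p$.
Let $n=N+1$.
For some $l$ and any $X_0\in\R^{n\times l}$, there are convex penalties with the following property.
If the rows of $A$ are the coordinate vectors indexed by $S\subset[N]$, then $(\mathrm{MP}_\lambda)$ succeeds exactly when $\lambda\in\Gamma(S)$.
\end{lem}
\begin{proof}
By translation, take $X_0=0$.
Use one column $x_{T,h}$ for each pair $(T,h)$ with $h\in H_T$.
Let $w_T$ be the unit vector proportional to the indicator of $[n]\setminus T$.
Choose $c>\sqrt n\max_h\|h\|_\infty$, and put
\[
f_j(X)=\sum_{(T,h)}\Big(h_j\langle w_T,x_{T,h}\rangle+c\,\dist(x_{T,h},\R_+w_T)\Big).
\]
The columns decouple.
So the program succeeds exactly when, for every $(T,h)$,
\[
\langle h,\lambda\rangle\langle w_T,x\rangle+c\,\dist(x,\R_+w_T)>0\quad\mbox{for all }x\ne0\mbox{ that vanish on }S .
\]
If $S\not\subset T$, then $x$ vanishes at a coordinate where $w_T\ge n^{-1/2}$.
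The distance is then at least $|x|/\sqrt n$, and the condition holds.
If $S\subset T$, the choice $x=w_T$ shows that $\langle h,\lambda\rangle>0$ is necessary.
It is also sufficient, because the distance equals $|x|$ when $\langle w_T,x\rangle\le0$.
The set of successful weights is therefore $\bigcap_{T\supset S}\Gamma(T)=\Gamma(S)$.
\end{proof}

Fix integers $r\ge0$ and $b\ge1$, and put $K=4p^2$.
The ground set is the grid $[b]^p$.
For a grid point $z$ and a set $S$ of grid points, define
\[
O_z=\{v\in\Delta:K^{-z_i}v_i<2K^{-z_j}v_j\mbox{ for all }i,j\},\qquad
\Gamma(S)=\bigcap_{|F|\le r}\conv\bigcup_{z\in S\setminus F}O_z ,
\]
where $F$ ranges over subsets of the grid.
Each $O_z$ is a nonempty, relatively open polytope in the relative interior of $\Delta$.
So $\Gamma$ has the form required by Lemma~\ref{lem:realize}.
We use the resulting penalties, and draw the rows of $A$ uniformly from the $b^p$ coordinate vectors indexed by the grid.

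\subsection{Lower Bound on the Failure Probability}
\begin{thm}\label{thm:lower}
\emph{(Every fixed weight needs $p$ types of measurements)}\\
Let $t,\delta>0$.
If $b$ is large enough, then $q_*(pr+1)\le\delta$, while every $\lambda\in\Delta$ has
\[
1-\bar q_\lambda(t)\le\P\big(\Poi(t/p)>r\big)^p+\delta .
\]
If $r=0$, then $\bar q_*(t)=e^{-t}$.
\end{thm}
\begin{proof}
If $|S|>pr$, then any $p$ of the convex hulls that define $\Gamma(S)$ contain a common $O_z$.
So $\Gamma(S)\ne\emptyset$ by Helly's theorem.
For large $b$, the first $pr+1$ rows are distinct with probability at least $1-\delta$.
When $r=0$, the set $\Gamma(S)$ is empty exactly when $S$ is.

Weights on the relative boundary of $\Delta$ never succeed, so let all $\lambda_j$ be positive.
Say that $z$ has \emph{type $j$} if $O_z$ meets the half-space
\[
\Big\{v:\ p\,v_j/\lambda_j\ge\sum\nolimits_iv_i/\lambda_i\Big\},
\]
which contains $\lambda$.
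If $\lambda\in\Gamma(S)$, then $S$ has more than $r$ points of each type.
Otherwise we could take $F$ to be the points of $S$ of one type, and the corresponding hull would miss $\lambda$.

If $z$ has two different types $i$ and $j$, then
\[
\frac{\lambda_j}{2p\lambda_i}<K^{z_j-z_i}<\frac{2p\lambda_j}{\lambda_i}.
\]
This allows at most one value of $z_j-z_i$.
So, with probability at least $1-tp^2/b$, a $\Poi(t)$ sample contains no point with two types.
The numbers of draws whose only type is $j$ are independent Poisson variables, and their means sum to at most $t$.
The function $x\mapsto\P(\Poi(x)>r)$ is the distribution function of a gamma law of shape $r+1$, and so it is increasing and log-concave.
Hence all $p$ counts exceed $r$ with probability at most $\P(\Poi(t/p)>r)^p$.
\end{proof}

Take $r=0$ and $L=t$, so that $\kappa=\log64$.
Then every fixed weight has
\[
\bar q_\lambda(t)\ge1-(1-e^{-L/p})^p-\delta .
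\]
Thus the bound for $p=2$ in Theorem~\ref{thm:main}(a) is exactly optimal.
For general $p$, the worst-case failure probability in the regime $L=t$ lies between $c\min\{1,pe^{-L/p}\}$ and $Cpe^{-cL/p}$, for absolute constants $c,C>0$.

\subsection{Lower Bound on the Number of Measurements}
\begin{cor}\label{cor:lower}
\emph{(Extra measurements are necessary)}\\
Let $p\ge2$, $m\ge1$, $\delta>0$, and $m'=m+\lfloor\frac12\sqrt{mp\log p}\rfloor$.
There is an MMV problem with $p$ convex penalties such that $q_*(m)\le\delta$, while every $\lambda\in\Delta$ has
\[
1-q_\lambda(m')\le2e^{-\sqrt p/30}+2\delta .
\]
\end{cor}
\begin{proof}
Use Theorem~\ref{thm:lower} with $r=\lfloor(m-1)/p\rfloor$ and $t=m'$, and put $\mu=m'/p$.
Since $m-pr\le\min(p,m')$,
\[
\frac{(\mu-r)^2}{\mu}=\frac{(m'-pr)^2}{pm'}\le\frac{2(m'-m)^2}{pm'}+2\le\frac12\log p+2 .
\]
The likelihood ratio of $\Poi(r)$ with respect to $\Poi(\mu)$ has second moment $e^{(\mu-r)^2/\mu}$.
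By the Cauchy--Schwarz inequality,
\[
\P(\Poi(\mu)\le r)\ge\P(\Poi(r)\le r)^2\,e^{-(\mu-r)^2/\mu}\ge\frac1{30\sqrt p}.
\]
Finally, $1-q_\lambda(m')\le2(1-\bar q_\lambda(m'))$, because $\P(\Poi(m')\ge m')\ge\frac12$.
\end{proof}

This matches Corollary~\ref{cor:phase}(a) up to a factor $O(\sqrt{v\log(ev)})$ when $\eta$ is fixed and $p\log p\le m$.
Now suppose that $m\to\infty$ and $p\log p\ge cm$, and take $\delta=e^{-m}$.
Tuning in hindsight then fails with probability at most $e^{-m}$ at $m$ measurements.
Every fixed weight fails with probability tending to $1$ at $\lfloor(1+\sqrt c/2)m\rfloor$ measurements.
So the condition $p\log p=o(m)$ in Corollary~\ref{cor:phase}(b) cannot be weakened.

A rate of decay for $q_*(m)$ is also needed when $p\to\infty$.
Take $r=0$ and $m\ge p$, and replace each row of $A$ by zero with probability $1-p/m$.
Then $q_*(m)\le e^{-p}$.
By Theorem~\ref{thm:lower} with $t=\frac12p\log p$, every fixed weight succeeds from $\lfloor\frac12m\log p\rfloor$ measurements with probability at most $2e^{-\sqrt p}+2\delta$.

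\section{Conclusion}\label{sec:conclusion}
For a given signal and any i.i.d.\ ensemble, adapting $p$ weights to the measurements cannot lower the threshold for recovery with exponentially small failure probability, as long as $p\log p=o(m)$.
Outside this range it can.
Within the range, the best use of prior information is therefore determined by fixed weights, and the only benefit of an adaptive rule is to find good weights for an unknown signal.
We do not know whether the logarithmic factor $\kappa$ in Theorem~\ref{thm:helly} is needed.
It is bounded when $L$ is proportional to $t$, and Lemma~\ref{lem:harris} removes it when $p$ is bounded.

\end{document}
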